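# Heavy tails stall the Frank–Wolfe algorithm: lower bounds and a critical Huber threshold for matrix completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many Frank–Wolfe iterations are needed to estimate a bounded $d\times d$ matrix from about $m$ randomly observed entries per row. The algorithm starts at zero, uses exact singular vectors, and runs on a nuclear norm ball with radius of order $d$. Suppose that the loss is quadratic, the noise is Student's $t$ with $\nu>2$ degrees of freedom, and $m=d^{o(1)}$. We prove that, for every signal, almost all entries of the iterates stay near zero for $d^{1/2-\varepsilon}$ steps under exact line search, and for $d^{1/(2\nu)-\varepsilon}$ steps under the step size $2/(k+1)$. If $1\le m=o(\log d)$, they do so for $d^{1-\varepsilon}$ steps under every step-size rule. A suitable fixed Huber threshold removes this obstruction. For an incoherent signal of fixed rank $r$, with $m\gg\log d$ and the radius equal to its nuclear norm, $m$ steps of size $2/(k+1)$ attain the minimax order $r/m$ after clipping. When $m\gg\log d$ and up to $d$ observations may be altered adversarially, the worst-case number of iterations for a small fixed error jumps from a constant to order $d/m$ as the Huber threshold crosses the order $\sqrt m$.

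**Keywords** Frank–Wolfe algorithms · Huber loss · Iteration lower bounds · Matrix completion · Singular vector localization

## 1 Introduction

Large matrix estimation problems are often solved by the Frank–Wolfe algorithm, because one iteration needs only a leading singular pair. This advantage depends on the number of iterations being small. If a $d\times d$ problem takes nearly $d$ of them, then nearly as many singular pairs are computed as in a full decomposition.

Jing, Fang and Tang (2023) combine this algorithm with the Huber loss. Their theory has two separate parts: an $O(1/k)$ bound on the optimization error, and a statistical bound for the exact minimizer under heavy-tailed noise. With $m$ observations per row, the first part guarantees a small constant average error only after order $d/m$ iterations. It is also the same for every Huber threshold, including the infinite threshold that gives the squared loss.

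Our goal is to determine how far this guarantee can be improved for matrix completion. The answer depends strongly on the threshold. Under the squared loss, the leading singular vectors concentrate on a few large observations, and the algorithm spends its iterations on them. This happens even when the noise has many finite moments and the exact least squares estimator is consistent.

Several lines of work are related. The classical lower bounds of Jaggi (2013) and Lan (2013) use objectives whose minimizers cannot be approximated by a few extreme points. Halbey et al. (2026) study the dependence on $k$ over uniformly convex sets. Our bounds concern the dependence on $d$, and they apply when a single extreme point is already a perfect estimate. Faster rates are known under strong convexity or a spectral gap condition (Allen-Zhu et al., 2017; Garber, 2019).

Closest to our question, Shalev-Shwartz et al. (2011) observe that the matrix completion loss is much smoother along flat rank-one directions than along general ones, and they propose a heuristic for finding flat directions. Hardt and Wootters (2014) report slow Frank–Wolfe recovery in experiments. Agarwal et al. (2012) use smoothness up to a statistical tolerance to analyze projected gradient methods.

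On the statistical side, Elsener and van de Geer (2018) and Liu and Weng (2024) treat exact Huber estimators with an entrywise constraint, and Wang and Fan (2022) treat factorized gradient descent. Localization of the leading eigenvectors of a heavy-tailed matrix is also known (Soshnikov, 2004; Benaych-Georges & Péché, 2014), and it explains the first iteration. The difficulty here is to control polynomially many dependent iterations.

We make two contributions. First, we prove polynomial iteration lower bounds that hold for every bounded signal under i.i.d. noise with power-law tails and finite variance. They cover the two standard step-size rules when $m=d^{o(1)}$, and all rules when $m$ is at most a small multiple of $\log d$. Second, we show that the factor $d/m$ can be removed for Huber thresholds that cover the noise scale and are $o(\sqrt m)$, provided $m\gg\log d$. An example with a few altered entries shows that it cannot be removed for thresholds of at least $4\sqrt m$. To our knowledge, neither kind of result was previously available.

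Section 2 describes the setting, Section 3 states the results, and Section 4 collects intermediate lemmas. The proofs are in the appendices.

We write $\sigma_1(W)$, $\|W\|_*$ and $\|W\|_F$ for the spectral, nuclear and Frobenius norms. The norms $\|W\|_1$ and $\|W\|_{\max}$ are entrywise. For a position $e=(i,j)$, the matrix $E_e$ has a one at $e$ and zeros elsewhere. The positive constants $c$ and $C$ may change from line to line.

## 2 Methodology

### 2.1 Matrix completion

Let $d\ge2$ and let $M^*\in\mathbb R^{d\times d}$ satisfy $\|M^*\|_{\max}\le1$. Each position belongs to $\Omega$ independently with probability $\pi=m/d$, where $1\le m\le d$. The expected sample size is $n=md$. This is the Bernoulli counterpart of the sampling with replacement in Jing et al. (2023). We observe
$$X_e=M^*_e+\xi_e,\qquad e\in\Omega,$$
where the $\xi_e$ are i.i.d., symmetric about zero, and independent of $\Omega$. We set $X_e=0$ outside $\Omega$, and $P_\Omega$ sets the entries of a matrix outside $\Omega$ to zero.

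Let $\psi_\eta$ clip its argument to $[-\eta,\eta]$, and let $\ell_\eta(x)=\int_0^x\psi_\eta$ be the Huber loss. For $\eta\in[1,\infty]$, the problem is
$$\min_{M\in\mathcal K}L(M):=\sum_{e\in\Omega}\ell_\eta(M_e-X_e),\qquad \mathcal K=\{M:\|M\|_*\le\lambda\},\quad \lambda=\Lambda d. \tag{1}$$
The choice $\eta=\infty$ is least squares. A rank-$r$ signal is feasible whenever $\Lambda\ge\sqrt r$.

We measure error in the metric
$$\operatorname{dist}(M,M')=\Big(d^{-2}\sum_e\min\{(M_e-M'_e)^2,1\}\Big)^{1/2}.$$
Entrywise clipping to $[-1,1]$ gives $\|\psi_1(M)-M^*\|_F/d\le2\operatorname{dist}(M,M^*)$. Conversely, if $\operatorname{dist}(M,0)\to0$, then both $M$ and $\psi_1(M)$ have Frobenius error at least $\|M^*\|_F-o(d)$. They are then asymptotically no better than the zero matrix.

### 2.2 Frank–Wolfe algorithms

Start from $M^{(0)}=0$. At step $k\ge1$, take any leading pair $(u,v)$ of unit singular vectors of $-\nabla L(M^{(k-1)})$, and set
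$$V^{(k)}=\lambda uv^\top,\qquad M^{(k)}=(1-\alpha_k)M^{(k-1)}+\alpha_kV^{(k)}.$$
The *open-loop rule* is $\alpha_k=2/(k+1)$. *Line search* chooses $\alpha_k\in[0,1]$ to minimize $L(M^{(k)})$.

More generally, a *Frank–Wolfe sequence* may take $M^{(k)}$ to be any point in the convex hull of $0,V^{(1)},\dots,V^{(k)}$. This includes every step-size rule, as well as away-step, pairwise and fully corrective variants.

The gradient of $L$ is 1-Lipschitz. Proposition 1 of Jing et al. (2023), applied to (1), therefore reads
$$L(M^{(k)})-\min_{\mathcal K}L\le 8\lambda^2/k. \tag{2}$$
They state it for a step size based on the Lipschitz constant. It also holds for the open-loop rule and for line search (Jaggi, 2013). Per observation, the bound is $8\Lambda^2(d/m)/k$.

## 3 Theory

### 3.1 Lower bounds for the algorithms

In asymptotic statements, $d\to\infty$, the noise distribution is fixed, and $\Lambda$ stays between two positive constants. The signal, $m$ and $\eta$ may depend on $d$.

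**Assumption 1** The noise has a density $f$. For some $\nu>2$, we have $c\le t^{\nu+1}f(t)\le C$ for all sufficiently large $t$.

This covers every Student's $t$ distribution with finite variance. The first two theorems require nothing of the signal beyond $\|M^*\|_{\max}\le1$.

**Theorem 1** *Suppose that Assumption 1 holds, $\eta=\infty$, and $m=d^{o(1)}$. Fix $\varepsilon>0$. Then $\max_{k\le K}\operatorname{dist}(M^{(k)},0)\to0$ in probability in each of the following cases:*

*(i) line search, with $K=d^{1/2-\varepsilon}$;*

*(ii) the open-loop rule, with $K=d^{1/(2\nu)-\varepsilon}$.*

The two mechanisms differ. Line search removes one large observation per iteration. The open-loop rule overshoots a single large observation and then oscillates at that position. We do not claim that these exponents are optimal. For sparser samples, however, we obtain the optimal exponent for all rules at once.

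**Theorem 2** *Suppose that Assumption 1 holds, $m\le\beta\log d$ for a fixed $\beta\in(0,1/2)$, and $\eta/\log d\to\infty$, with $\eta=\infty$ allowed. Fix $\varepsilon>0$. Then the supremum of $\operatorname{dist}(M^{(k)},0)$ over all Frank–Wolfe sequences and all $k\le d^{1-2\beta-\varepsilon}$ tends to zero in probability.*

The next example covers denser samples.

**Theorem 3** *Let $d$ be even, $m/\log d\to\infty$, and $4\sqrt m\le\eta\le\infty$. Let $M^*$ equal one on its upper left $(d/2)\times(d/2)$ block and zero elsewhere. Let $\lambda=\|M^*\|_*=d/2$, and let the noise be zero. Fix $\delta\in(0,1/32]$. With probability tending to one, at most $\delta d$ observations can be altered, each by at most $4\sqrt m$, so that the following hold.*

*(i) In every Frank–Wolfe sequence, $M^{(k)}$ vanishes on the support of $M^*$ for all $k\le\delta d/m$. For these $k$,*
$$\operatorname{dist}^2(M^{(k)},M^*)\ge1/4,\qquad L(M^{(k)})-\min_{\mathcal K}L\ge n/20.$$

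*(ii) Every minimizer $\hat M$ of (1) satisfies $\operatorname{dist}^2(\hat M,M^*)\le6\delta$.*

Thus, when $m\le\delta d$, the bound (2) is attained up to a constant factor at $k=\lfloor\delta d/m\rfloor$.

### 3.2 Statistical properties

Put $\tau=\sqrt{m+\log d}$. We first give conditions under which the failures in Theorems 1 and 2 are purely computational.

**Proposition 1** *Suppose that $\mathbb E\xi^2<\infty$, $M^*\in\mathcal K$, $\eta\to\infty$ (or $\eta=\infty$), and $m/\sqrt{\log d}\to\infty$. Then, uniformly over $M\in\mathcal K$,*
$$\operatorname{dist}^2(M,M^*)\le\frac2n\{L(M)-L(M^*)\}+o_P(1).$$

Under these conditions every exact minimizer is consistent. By (2), so are the iterates of the two standard rules once $km/d\to\infty$.

In particular, suppose that Assumption 1 holds, $\sqrt{\log d}\ll m\ll\log d$, and $M^*$ is feasible with $\|M^*\|_F\ge cd$. Then Theorem 2 shows that the number of iterations needed for consistency under the squared loss is $d^{1-o(1)}$.

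A moderate Huber threshold changes this count completely.

**Theorem 4** *Suppose that $M^*\in\mathcal K$, $1\le\eta<\infty$, and $\mathbb P(|\xi|<\eta)\ge1/2$. The following hold for every $k\ge1$, with absolute constants $C$ and $C_0$.*

*(i) Use the open-loop rule or line search. Even if up to $d$ observations are altered arbitrarily after the data are drawn,*
$$\mathbb E\operatorname{dist}^2(M^{(k)},M^*)\le C\Big(\frac{\Lambda^2}{k}+\frac{\Lambda\eta\tau}{m}\Big).$$

*(ii) Use the open-loop rule on unaltered data. Let $M^*=U_1\Sigma U_2^\top$ be a compact singular value decomposition of rank $r\ge1$, and suppose that every row of $U_1$ and $U_2$ has squared norm at most $\mu r/d$. If $m\ge C_0(\mu r)^2\log d$, then*
$$\mathbb E\operatorname{dist}^2(M^{(k)},M^*)\le C\Big(\frac{\Lambda^2}{k}+\frac{\eta^2r}{m}+\frac{\eta(\lambda-\|M^*\|_*)}{d\sqrt m}\Big).$$

Part (i) applies to the data of Theorem 3. On those data, any fixed accuracy is reached in a bounded number of iterations if $1\le\eta=o(\sqrt m)$. If $\eta\ge4\sqrt m$, order $d/m$ iterations are necessary. Hence $\sqrt m$ is the critical order when altered entries are allowed. We do not determine the critical order for purely i.i.d. noise.

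In part (ii), take $\lambda=\|M^*\|_*$ and a fixed $\eta$. Then $\Lambda^2\le r$, so $m$ iterations give error $O(r/m)$. This is the order of the minimax lower bound for bounded rank-$r$ matrices under Gaussian noise (Koltchinskii et al., 2011). The bound (2) needs order $d$ iterations to reach that level when $\Lambda^2\asymp r$.

For a concrete comparison, take a rank-one sign matrix, $\lambda=d$, $m=\log^3d$, $t_3$ noise, and the open-loop rule. With $\eta=1$, the squared error is $O(1/m)$ after $\lceil\log^3d\rceil$ iterations. With the squared loss and the same data, it is still $1-o_P(1)$ after $d^{1/6-\varepsilon}$ iterations.

## 4 Intermediate theoretical results

### 4.1 Results for the lower bounds

A *block* is a pair $(I,J)$ of row and column sets such that $X$ vanishes on $I\times J^c$ and on $I^c\times J$. Its *level* is $\sigma_1(\psi_\eta(X_{I\times J}))$. The first lemma is in the spirit of the arguments of Jaggi (2013) and Lan (2013), in which each step reaches one new coordinate.

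**Lemma 1** *Suppose that there are $N$ blocks with disjoint row sets, disjoint column sets, and levels $t_1>\dots>t_N$. In every Frank–Wolfe sequence and for $1\le k\le N$, we have $\sigma_1(\nabla L(M^{(k-1)}))\ge t_k$. Moreover, $V^{(k)}$ and $M^{(k)}$ vanish on all rows and columns of blocks $k+1,\dots,N$.*

The second lemma shows that a large gradient forces a localized update, whatever the earlier steps were.

**Lemma 2** *Suppose that each row and column has at most $D$ observations. Let $M\in\mathcal K$, and let $(u,v)$ be a leading singular pair of $-\nabla L(M)$, with singular value $s>0$. Then*
$$\|uv^\top\|_1\le D\Big(\frac{2\lambda}{s}+\frac{\|X\|_F^2}{s^2}\Big).$$

### 4.2 Results for the upper bounds

Let $R$ have independent random signs on $\Omega$ and zeros elsewhere. The next lemma collects standard tools.

**Lemma 3** *We have $\mathbb E\sigma_1(R)\le C\tau$ and $\mathbb P(\sigma_1(R)>C\tau)\le d^{-4}$. Further, let $F_e$ be independent random $\kappa$-Lipschitz functions, independent of $\Omega$, with $F_e(0)=0$. Put $F(W)=\sum_{e\in\Omega}F_e(W_e)$. For any bounded deterministic function $p$ on a bounded set of matrices,*
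$$\mathbb E\sup_W\{\mathbb EF(W)-F(W)-2p(W)\}\le2\,\mathbb E\sup_W\{\kappa\langle R,W\rangle-p(W)\}. \tag{3}$$

The last lemma replaces the worst-case curvature $1$ by the population curvature $\pi$, at the cost of a linear term. It is analogous to the split into light and heavy pairs for sparse random graphs (Feige & Ofek, 2005).

**Lemma 4** *There is a random variable $Q\ge0$, depending only on $\Omega$, with $\mathbb EQ\le C$ and $\mathbb P(Q>C)\le d^{-4}$, such that*
$$\sum_{e\in\Omega}\ell_\eta(W_e)\le Q\big(\pi\|W\|_*^2+\eta\tau\|W\|_*\big),\qquad \sum_{e\in\Gamma}|W_e|\le(Q+1)\tau\|W\|_*$$
*for all $W$, all finite $\eta$, and all $\Gamma\subseteq\Omega$ with $|\Gamma|\le d$.*

## Appendices

We view $\Omega$ as a bipartite graph whose vertices are the rows and columns. By Chernoff's inequality, its maximum degree is at most $C(m+\log d)$, both in expectation and with probability tending to one. If the degrees are at most $D$, then a matrix supported on $\Omega$ with entries bounded by $b$ has spectral norm at most $Db$.

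## Appendix 1: Proof for the two standard step-size rules

We may assume that $\varepsilon<1/(2\nu)$ and that $d$ is large. Put $D=C(m+\log d)$ with $C$ large, so that $D\to\infty$ and $D=d^{o(1)}$. Define $b$ and $T$ by
$$nb^{-\nu}=d^{1/2-\varepsilon/4},\qquad nT^{-\nu}=d^{1/2-\varepsilon/2}.$$
Then $b=d^{1/(2\nu)+\varepsilon/(4\nu)+o(1)}$, $T/b=d^{\varepsilon/(4\nu)}$, and $T\le d^{1/3}$. Fix an integer $q>80\nu/\varepsilon$, so that
$$(4D^3b/T)^q\le d^{-20}. \tag{4}$$

Call an edge $e$ *large* if $|X_e|>b$. Let $B_e$ be the set of vertices within distance $q$ of an endpoint of $e$. Let $X[e]$ be the submatrix of $X$ with rows and columns in $B_e$, and put $\theta_e=\sigma_1(X[e])$.

**Lemma 5** *Under the conditions of Theorem 1, the following hold with probability tending to one.*

*(a) All degrees are at most $D$, $\ d^{1/\nu}/\log d\le\|X\|_{\max}\le d^{1/2}$, and $\|X\|_F^2\le n\log d$.*

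*(b) At least $d^{1/2-\varepsilon}$ edges have $|X_e|>2T$, and $\sum_{e\text{ large}}|X_e|\le bd^{1/2-\varepsilon/5}$.*

*(c) Endpoints of distinct large edges are at distance greater than $2q+2$.*

*(d) $|\theta_e-\theta_{e'}|>2d^{-2}$ whenever $e\ne e'$ and $|X_e|,|X_{e'}|\ge2Db$.*

*Proof* Since $|M_e^*|\le1$, the density of $|X_e|$ given $e\in\Omega$ has order $t^{-\nu-1}$ for large $t$, uniformly in $e$. The number of edges with $|X_e|>t$ is thus a sum of independent indicators with mean of order $nt^{-\nu}$. Also,
$$\mathbb E\|X\|_F^2\le Cn,\qquad \mathbb E\sum_{e\text{ large}}|X_e|\le Cnb^{1-\nu}.$$
The inequalities of Markov and Chebyshev give (a) and (b).

If (c) fails, there is a simple path with $2\le j\le2q+4$ edges whose first and last edges are large. The expected number of such paths is at most $\sum_jCdm^jb^{-2\nu}=d^{-\varepsilon/2+o(1)}$.

For (d), condition on $\Omega$, on the set of large edges and their signs, and on all other values. We may assume that the degrees are at most $D$, that (c) holds, and that there are at most $d^{1/2}$ large edges. Their magnitudes are conditionally independent, with densities at most $C/b\le1$.

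The only large entry of $X[e]$ is $X_e$. Hence $\theta_e$ is a convex function of $x=|X_e|$ alone. This function is at least $x$, and its value at zero is at most $Db$. Its slope is therefore at least $1/2$ for $x\ge2Db$. Each pair violates (d) with probability at most $8d^{-2}$, and there are at most $d$ pairs. □

**Proof of Theorem 1(i)** Work on the event of Lemma 5. Write $V^{(j)}=\lambda u_jv_j^\top$ and $t_j=\lambda\alpha_j$. Regard $w_j=(u_j,v_j)$ as a function on the vertices. We show by induction that for $j\le K$ there are distinct large edges $e_j$ such that
$$|w_j(x)|\le d^{-10}\ \ (x\notin B_{e_j}),\qquad t_j\le2|X_{e_j}|,\qquad \|t_ju_jv_j^\top-X_{e_j}E_{e_j}\|_F\le D^2b. \tag{5}$$
Assume (5) for $j\le k$, where $0\le k\le K-1$. Call the remaining large edges *unused*. All implied constants below are independent of $k$.

*Step 1: the current residual.* By (b),
$$a:=\sum_{j\le k}\alpha_j\le bd^{-1/2},\qquad \|M^{(k)}\|_*\le a\lambda. \tag{6}$$
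We have $M^{(k)}=\sum_{j\le k}\beta_jt_ju_jv_j^\top$, with $1-a\le\beta_j\le1$ and $\sum_j\beta_jt_j\le\lambda$.

Fix a position. The terms for which $B_{e_j}$ does not contain both of its endpoints contribute at most $\lambda d^{-10}\le d^{-8}$ in total. There is at most one other term, since the balls are disjoint by (c). In particular, $|M^{(k)}_e|\le d^{-8}$ whenever $e$ meets the ball of an unused edge.

Let $G=P_\Omega(X-M^{(k)})$. At a used edge, the factor $\beta_j$ causes an error of at most $a\|X\|_{\max}\le b$. Thus every edge other than the unused large edges satisfies
$$|G_e|\le b+D^2b+1\le4D^2b.$$
By (b), some unused edge exceeds $2T$ in magnitude. The large edges form a matching, so $s=\sigma_1(G)$ satisfies $T\le s\le2d^{1/2}$.

*Step 2: decay.* Let $w=(u,v)$ be a leading singular pair of $G$. At each vertex $x$,
$$s\,w(x)=\sum_{y\sim x}G_{xy}w(y), \tag{7}$$
where $G_{xy}$ is the value on the edge joining $x$ and $y$. Unless $x$ is an endpoint of an unused edge, this gives
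$$|w(x)|\le(4D^3b/T)\max_{y\sim x}|w(y)|.$$
Iterating and using (4), we get $|w(x)|\le d^{-20}$ at every vertex whose distance from all unused edges is at least $q$.

*Step 3: only one ball carries the vector.* For an unused edge $e$, let $A_e$ be the symmetric matrix with off-diagonal blocks $X[e]$ and $X[e]^\top$ and zero diagonal blocks. Restrict (7) to $B_e$. Inside this ball, $G$ and $X$ differ entrywise by at most $d^{-8}$. By (c), Step 2 applies to all neighbors just outside it. Therefore
$$\|(A_e-sI)w_{B_e}\|_2\le d^{-7}\|w_{B_e}\|_2+d^{-19}. \tag{8}$$

If $s$ is at distance at least $d^{-2}$ from the spectrum of $A_e$, then (8) yields $\|w_{B_e}\|_2\le d^{-16}$.

Otherwise $|s-\theta_e|<d^{-2}$, because all other eigenvalues of $A_e$ are at most $Db$. In that case $\big|s-|X_e|\big|\le Db+1$, so $|X_e|\ge2Db$. By (d), this happens for at most one unused edge. It happens for at least one, since $\|w\|_2^2=2$. Call that edge $e=e_{k+1}$. Then $|w|\le d^{-16}$ outside $B_e$, which proves the first part of (5).

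*Step 4: the step removes this edge.* Write $e=(i,j)$. Deleting $X_e$ from $X[e]$ leaves a matrix of norm at most $Db$. Hence (8) shows that the part of $w$ outside the two endpoints of $e$ has norm $O(Db/s)$. It also gives $s\,u(i)=X_ev(j)+O(Db)$. Since $u$ and $v$ are unit vectors,
$$\|uv^\top-\operatorname{sign}(X_e)E_e\|_F=O(Db/s). \tag{9}$$

Put $W=P_\Omega(uv^\top-M^{(k)}/\lambda)$. Line search minimizes $\|G-tW\|_F^2$ over $0\le t\le\lambda$. By (6), $sa\le2b$. Consequently,
$$\langle G,W\rangle=s+O(b),\qquad \|W\|_F=1+O(Db/s).$$
The unconstrained minimizer is $\langle G,W\rangle/\|W\|_F^2=|X_e|+O(Db)$. It lies in $(0,\lambda)$, so it equals $t_{k+1}$. Together with (9) and $D\to\infty$, this proves the rest of (5).

The induction is complete. For every $k\le K$, (6) now gives $\|M^{(k)}\|_F\le\lambda bd^{-1/2}=o(d)$. □

**Proof of Theorem 1(ii)** Put $\rho=d^{-1/(2\nu)+\varepsilon/2}$. The matrix $V^{(1)}$ does not depend on the step-size rule. Apply (9) with $k=0$ and $s\ge\|X\|_{\max}$. Writing $E=\operatorname{sign}(X_{e_1})E_{e_1}$, we obtain from Lemma 5(a)
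$$\|V^{(1)}/\lambda-E\|_F=o(\rho),\qquad \|X\|_F/\lambda\le\rho^2. \tag{10}$$

Let $\mathcal C$ keep the entries in the row and column of $e_1$, except $e_1$ itself, and set all others to zero. For small $z=\|Z\|_F$, the leading pair of $E+Z$ satisfies
$$uv^\top=E+\mathcal CZ+O(z^2) \tag{11}$$
in Frobenius norm, with an absolute constant.

To see this, change the overall sign if necessary so that $E=E_{(i,j)}$. The leading singular value is $1+O(z)$, and $u,v$ can be chosen within $O(z)$ of the $i$th and $j$th coordinate vectors. The singular vector equation then shows that $u$, outside coordinate $i$, equals the $j$th column of $Z$ up to an error of norm $O(z^2)$. Also $u(i)=1-O(z^2)$. The same argument applies to $v$, and (11) follows.

Under the open-loop rule, $-\nabla L(M^{(k)})$ is a positive multiple of
$$S_k=\lambda^{-1}\sum_{j\le k}j\,P_\Omega(X-V^{(j)}).$$
Set $c_k=\lceil k/2\rceil$, and define $Z_k$ by $S_k=(-1)^kc_k(E+Z_k)$. Then $Z_k$ is supported on $\Omega$, and $\|Z_1\|_F\le\rho$ by (10). As long as $\|Z_k\|_F\le2\rho$, (11) gives
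$$V^{(k+1)}/\lambda=(-1)^k(E+\mathcal CZ_k)+O(\rho^2).$$
Since $c_k+c_{k+1}=k+1$, substitution yields
$$Z_{k+1}=\mathcal CZ_k-\frac{c_k}{c_{k+1}}(Z_k-\mathcal CZ_k)+O(\rho^2).$$
The first two terms have disjoint supports, and $c_k\le c_{k+1}$. Hence $\|Z_{k+1}\|_F\le\|Z_k\|_F+C\rho^2$.

Because $K=o(1/\rho)$, the bound $\|Z_k\|_F\le2\rho$ persists for all $k\le K$. Each $M^{(k)}$ is therefore within $O(\lambda\rho)$ of a multiple of $E$ in Frobenius norm. It follows that $\operatorname{dist}(M^{(k)},0)\le1/d+O(\rho)$. □

## Appendix 2: Proofs for arbitrary step sizes

**Proof of Lemma 1** Suppose inductively that $M^{(k-1)}$ and all earlier $V^{(j)}$ vanish on the rows and columns of blocks $k,\dots,N$. On those rows and columns, $-\nabla L(M^{(k-1)})$ agrees with $\psi_\eta(X)$. Its leading singular value $s$ is thus at least $t_k$.

For a block $(I,J)$ with index $l>k$, the singular vector equations give
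$$s\|u_I\|_2\le t_l\|v_J\|_2,\qquad s\|v_J\|_2\le t_l\|u_I\|_2.$$
Since $s>t_l$, both $u_I$ and $v_J$ vanish. The claim follows for $V^{(k)}$, and then for $M^{(k)}$. □

**Proof of Lemma 2** Let $G=-\nabla L(M)$. Since $\psi_\eta(x)^2\le x\psi_\eta(x)$,
$$\|G\|_F^2\le\langle G,X-M\rangle\le\|G\|_F\|X\|_F+\lambda s.$$
Hence $\|G\|_F^2\le\|X\|_F^2+2\lambda s$. By the Cauchy–Schwarz inequality,
$$s\|u\|_1\le\sum_{(i,j)\in\Omega}|G_{ij}||v_j|\le\sqrt D\,\|G\|_F.$$
The same bound holds for $s\|v\|_1$. Multiplying the two proves the lemma. □

**Proof of Theorem 2** We may assume that $\varepsilon<1-2\beta$. Call an observation *isolated* if it is the only one in its row and in its column. The expected number of isolated observations is
$$d^2\pi(1-\pi)^{2d-2}\ge(1-o(1))d^{1-2\beta}.$$
Two positions in a common row or column cannot both be isolated. For any other pair, the joint probability is $(1-\pi)^{-2}$ times the product of the marginal probabilities. By Chebyshev's inequality, there are at least $d^{1-2\beta}/2$ isolated observations with probability tending to one.

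Put $T=\min\{\eta/2,\log^2d\}$, so that $T/\log d\to\infty$. Given $\Omega$, each observation independently satisfies $T<|X_e|<2T$ with probability at least $c(\log d)^{-2\nu}$. With probability tending to one, at least $d^{1-2\beta-\varepsilon}$ isolated observations do so. They form blocks whose levels $|X_e|$ are almost surely distinct.

Lemma 1 gives $\sigma_1(\nabla L(M^{(k-1)}))\ge T$ for all $1\le k\le d^{1-2\beta-\varepsilon}$, in every Frank–Wolfe sequence. Apply Lemma 2 with $D=C\log d$ and $\|X\|_F^2=O_P(d\log d)$. Uniformly over these $k$ and all sequences,
$$d^{-2}\|V^{(k)}\|_1=O_P\Big(\frac{\log d}{T}+\frac{\log^2d}{T^2}\Big)=o_P(1).$$
The same bound holds for convex combinations. Finally, $\operatorname{dist}^2(M,0)\le d^{-2}\|M\|_1$. □

**Proof of Theorem 3** Take $N=\lfloor\delta d/m\rfloor$ rows from the lower half. In each row in turn, select $\lceil m/8\rceil$ observed entries in the right half, using columns not selected before.

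At most $\delta d/4$ columns are ever selected, so at least $d/4$ remain available. Each selection fails with probability at most $e^{-m/32}$. Thus all selections succeed with probability tending to one.

Give the selected entries of the $l$th row a common value $x_l\in(3\sqrt m,4\sqrt m)$, with the $x_l$ distinct. Each such row, together with its selected columns, is a block of level $x_l\sqrt{\lceil m/8\rceil}>m$.

The support of $M^*$ is another block. With probability tending to one, it has at most $m$ observations in each row and column, so its level is at most $m$. By Lemma 1, $M^{(k)}$ vanishes on this block for $k\le N$. For these $k$, we have $L(M^{(k)})\ge(1-o_P(1))n/8$, whereas
$$L(M^*)\le(\delta d/4)(8m)=2\delta n\le n/16.$$
This proves (i).

For (ii), apply (3) with $F_e(x)=\min\{x^2,1\}$ and $p=0$. For any feasible signal, this gives
$$\mathbb E\sup_{M\in\mathcal K}\Big[n\operatorname{dist}^2(M,M^*)-\sum_{e\in\Omega}\min\{(M_e-M_e^*)^2,1\}\Big]\le C\lambda\tau. \tag{12}$$
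The supremum is nonnegative, and here $\lambda\tau=o(n)$. At $M=\hat M$, the sum over $\Omega$ is at most $2L(\hat M)+\delta d/4\le5\delta n$. Markov's inequality completes the proof. □

## Appendix 3: Proofs for the upper bounds

**Proof of Lemma 3** For a matrix with i.i.d. centered entries, Seginer (2000) bounds the expected spectral norm by an absolute constant times the expected largest Euclidean norm of a row or column. This gives $\mathbb E\sigma_1(R)\le C\tau$.

A convex $\kappa$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2\kappa^2)}$ (Boucheron et al., 2013, Theorem 6.10). After rescaling the entries of $R$, the choice $t=6\tau$ gives the tail bound.

Symmetrization bounds the left side of (3) by $2\mathbb E\sup_W\{\sum_eR_eF_e(W_e)-p(W)\}$. We then use the contraction argument with an offset, as in Meir and Zhang (2003). For any bounded function $J$,
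$$\sup_{W,W'}\{J(W)+J(W')+F_e(W_e)-F_e(W'_e)\}\le\sup_{W,W'}\{J(W)+J(W')+\kappa(W_e-W'_e)\},$$
by the Lipschitz property and the symmetry between $W$ and $W'$. Averaging over one sign at a time therefore replaces each $F_e(W_e)$ by $\kappa W_e$. □

**Proof of Lemma 4** Put $\omega=\pi/\tau$ and
$$Q=\pi^{-1}\sup_{\|W\|_*\le1}\sum_{e\in\Omega}\ell_\omega(W_e).$$
For each fixed $W$ in this set, the sum has mean at most $\pi/2$. Applying (3) to $-\ell_\omega$ gives $\pi\mathbb EQ\le\pi/2+C\omega\tau\le C\pi$.

As a function of the sampling indicators, $\pi Q$ is convex and $\omega$-Lipschitz, since $\|\ell_\omega(W)\|_F\le\omega\|W\|_F\le\omega$. The concentration inequality above, with $t=3\omega\tau=3\pi$, gives the tail bound.

For $t>0$,
$$\ell_\eta(tx)=t^2\ell_{\eta/t}(x)\le(t^2+\eta t/\omega)\ell_\omega(x).$$
Taking $t=\|W\|_*$ proves the first inequality. For the second, use $|x|\le\ell_\omega(x)/\omega+\omega/2$. When $\|W\|_*=1$, this gives $\sum_{e\in\Gamma}|W_e|\le Q\tau+d\omega/2$, and $d\omega=m/\tau\le\tau$. □

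From now on, write
$$\Delta=M-M^*,\qquad h(M)=L(M)-L(M^*),\qquad H(M)=\sum_e\ell_\eta(\Delta_e),$$
where the last sum runs over all $d^2$ positions.

**Proof of Proposition 1** Fix $t\ge1$, and take $d$ so large that $\eta\ge t+1$. For all real $x$ and $z$,
$$\ell_\eta(x-z)-\ell_\eta(z)\ge\tfrac12\min\{x^2,1\}-xz\,1_{\{|z|\le t\}}-z^21_{\{|z|>t\}}.$$
Indeed, if $|z|\le t$, the left side plus $xz$ is convex in $x$ and equals $x^2/2$ on $[-1,1]$. If $|z|>t$, the left side is at least $-z^2/2$, which is at least $1/2-z^2$.

Sum over $\Omega$ with $x=\Delta_e$ and $z=\xi_e$. By Seginer's bound, the observed truncated noise matrix has expected spectral norm at most $Ct\tau$. Together with (12), this shows that $\operatorname{dist}^2(M,M^*)\le2h(M)/n+Y$ on $\mathcal K$, where $Y\ge0$ and
$$\mathbb EY\le Ct\Lambda\tau/m+2\mathbb E\big[\xi^21_{\{|\xi|>t\}}\big].$$
Let $d\to\infty$ and then $t\to\infty$. □

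**Proof of Theorem 4(i)** We begin with three facts that are also used in part (ii). First, since $\eta\ge1$,
$$\operatorname{dist}^2(M,M^*)\le2\pi H(M)/n. \tag{13}$$

Second, let $\varphi(x)=\mathbb E\{\ell_\eta(x-\xi)-\ell_\eta(\xi)\}$. This function is convex, and symmetry gives $\varphi(0)=\varphi'(0)=0$. For almost every $|x|<\eta$,
$$\varphi''(x)=\mathbb P(|x-\xi|<\eta)\ge\tfrac12\mathbb P(|\xi|<\eta)\ge\tfrac14.$$
Thus $\varphi\ge\ell_\eta/4$. For unaltered data and fixed $M$, it follows that
$$\mathbb Eh(M)\ge\pi H(M)/4. \tag{14}$$

Third, $|\psi_\eta(x+y)-\psi_\eta(x)|\le2\min\{|y|,\eta\}$. The first-order Taylor remainder of $\ell_\eta$ for an increment $y$ is therefore at most $2\ell_\eta(y)$. If $V$ minimizes $\langle\nabla L(M),\cdot\rangle$ over $\mathcal K$, convexity gives $\langle\nabla L(M),V-M\rangle\le-h(M)$. Hence, for any data and $\alpha\in[0,1]$,
$$h(M+\alpha(V-M))\le(1-\alpha)h(M)+2\sum_{e\in\Omega}\ell_\eta\big(\alpha(V-M)_e\big). \tag{15}$$

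Put $h_k=h(M^{(k)})$ and $a_k=2/(k+1)$. For either step-size rule, (15) and Lemma 4 imply
$$h_k\le(1-a_k)h_{k-1}+8Q\pi\lambda^2a_k^2+4Q\eta\tau\lambda a_k.$$
Multiplying by $k(k+1)/2$ and summing gives
$$h_k\le\frac{32Q\pi\lambda^2}{k+1}+4Q\eta\tau\lambda.$$

Let $h^\circ$ denote $h$ for the unaltered data. By the second inequality of Lemma 4, $|h-h^\circ|\le4(Q+1)\eta\tau\lambda$ on $\mathcal K$. By (3) and (14),
$$\mathbb E\sup_{M\in\mathcal K}\{\pi H(M)/4-h^\circ(M)\}\le C\eta\tau\lambda.$$
Combining the last three bounds gives $\pi\mathbb EH(M^{(k)})\le C(\pi\lambda^2/k+\eta\tau\lambda)$. Now apply (13). □

**Proof of Theorem 4(ii)** We improve the linear term in Lemma 4 by bounding it with an affine function whose contributions telescope along the iterates.

*Step 1: geometry.* We use the tangent space decomposition of Candès and Recht (2009). Define
$$\mathcal P^\perp W=(I-U_1U_1^\top)W(I-U_2U_2^\top),\qquad \mathcal P=I-\mathcal P^\perp,\qquad Z=U_1U_2^\top.$$
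Then $\mathcal PW$ has rank at most $2r$, $\|\mathcal PE_e\|_F^2\le2\mu r/d$, and $\|Z\|_{\max}\le\mu r/d$. Put
$$\zeta=\lambda-\|M^*\|_*,\qquad g(M)=\lambda-\langle Z,M\rangle,\qquad B=\eta^2rd+\eta\sqrt m\,\zeta.$$
By duality, $\|M\|_*\ge\langle Z,M\rangle+\|\mathcal P^\perp M\|_*$. Hence
$$\|\mathcal P^\perp\Delta\|_*=\|\mathcal P^\perp M\|_*\le g(M),\qquad M\in\mathcal K. \tag{16}$$

Split $\Delta=\Delta'+\Delta''$ with $\Delta'=\psi_\eta(\Delta)$. Then $H=\|\Delta'\|_F^2/2+\eta\|\Delta''\|_1$, so
$$g=\zeta-\langle Z,\Delta\rangle\le\zeta+\sqrt{2rH}+\frac{\mu rH}{d\eta}.$$
Fix $\gamma\in(0,1)$. If $C_0$ is large enough, then $\mu r/\sqrt m\le\gamma/2$. The arithmetic–geometric mean inequality then gives
$$\eta\sqrt m\,\big(g+2\sqrt{rH}\big)\le\gamma\pi H+C_\gamma B\qquad\text{on }\mathcal K. \tag{17}$$
We use this only with small absolute constants $\gamma$. We may also assume that $\tau\le2\sqrt m$.

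*Step 2: the statistical error.* Let $\Xi=\sup_{\mathcal K}(\pi H/8-h)$, which is nonnegative. By (14) and (3),
$$\mathbb E\Xi\le2\,\mathbb E\sup_{\mathcal K}\{\eta\langle R,\Delta\rangle-\pi H/16\}.$$
Writing $\Delta=\mathcal P\Delta'+\mathcal P\Delta''+\mathcal P^\perp\Delta$ and using (16), we get
$$\eta\langle R,\Delta\rangle\le\eta\,\sigma_1(R)\big(2\sqrt{rH}+g\big)+\|\mathcal PR\|_{\max}H.$$

Each entry $\langle R,\mathcal PE_e\rangle$ of $\mathcal PR$ is a sum of independent centered terms bounded by $2\mu r/d$, with total variance at most $2\pi\mu r/d$. By Bernstein's inequality, its magnitude exceeds $\pi/32$ with probability at most $2e^{-cm/(\mu r)}\le d^{-6}$.

With probability at least $1-2d^{-4}$, we therefore have $\|\mathcal PR\|_{\max}\le\pi/32$ and $\sigma_1(R)\le C\sqrt m$. On this event, (17) bounds the supremum by $CB$. Off the event, it is at most $2\eta d\lambda\le2\eta d(\sqrt r\,d+\zeta)$. Thus
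$$\mathbb E\Xi\le CB,\qquad \pi H\le8(h+\Xi)\ \text{ on }\mathcal K. \tag{18}$$

*Step 3: one iteration.* The operator $\mathcal PP_\Omega\mathcal P$ is a sum of independent positive semidefinite operators of norm at most $2\mu r/d$, and its mean has norm $\pi$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), its norm exceeds $2\pi$ with probability at most $d^2(e/4)^{m/(2\mu r)}\le d^{-4}$.

Let $\mathcal E$ be the event that this norm is at most $2\pi$ and $Q\le C$. Then $\mathbb P(\mathcal E^c)\le2d^{-4}$. Since $\ell_\eta(x+y)\le2\ell_\eta(x)+2\ell_\eta(y)$, on $\mathcal E$ we have
$$\sum_{e\in\Omega}\ell_\eta(W_e)\le\|P_\Omega\mathcal PW\|_F^2+2\sum_{e\in\Omega}\ell_\eta\big((\mathcal P^\perp W)_e\big)\le C\big(\pi\|W\|_*^2+\eta\sqrt m\,\|\mathcal P^\perp W\|_*\big).$$
Insert this into (15) and use (16). For an absolute constant $C_1$, with $A=C_1\pi\lambda^2$ and $y=C_1\eta\sqrt m\,g$, we obtain
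$$h_k\le(1-\alpha_k)h_{k-1}+A\alpha_k^2+\alpha_ky(V^{(k)})+\alpha_ky(M^{(k-1)}). \tag{19}$$
For $k=1$ the last term can be omitted, because $\mathcal P^\perp M^{(0)}=0$.

*Step 4: the potential.* By (17) and (18),
$$y\le\pi H/40+C_2B\le(h+\Xi)/5+C_2B\qquad\text{on }\mathcal K.$$
Define $\Phi_k=h_k+\Xi-y(M^{(k)})$. Then
$$y(M^{(k)})\le\Phi_k/4+2C_2B. \tag{20}$$
Since $y$ is affine, $\alpha_ky(V^{(k)})=y(M^{(k)})-(1-\alpha_k)y(M^{(k-1)})$. Hence (19) gives $\Phi_1\le\Xi+A$ and, for $k\ge2$,
$$\Phi_k\le\big(1-\tfrac34\alpha_k\big)\Phi_{k-1}+A\alpha_k^2+\alpha_k(\Xi+2C_2B).$$
Induction now yields
$$\Phi_k\le\frac{8A}{k+1}+\frac43(\Xi+2C_2B),$$
because
$$\Big(1-\frac{3}{2(k+1)}\Big)\frac8k+\frac4{(k+1)^2}\le\frac8{k+1}.$$

By (18) and (20), on $\mathcal E$ we have $\pi H(M^{(k)})\le C(\pi\lambda^2/k+\Xi+B)$. Off $\mathcal E$, use $\operatorname{dist}\le1$. Taking expectations and applying (13) gives
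$$\mathbb E\operatorname{dist}^2(M^{(k)},M^*)\le C\Big(\frac{\Lambda^2}{k}+\frac Bn\Big)+2d^{-4}.$$
Finally, $B/n=\eta^2r/m+\eta\zeta/(d\sqrt m)\ge1/d$, which absorbs the last term. □

## References

Agarwal, A., Negahban, S., & Wainwright, M. J. (2012). Fast global convergence of gradient methods for high-dimensional statistical recovery. *The Annals of Statistics, 40*(5), 2452–2482.

Allen-Zhu, Z., Hazan, E., Hu, W., & Li, Y. (2017). Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls. arXiv:1708.02105.

Benaych-Georges, F., & Péché, S. (2014). Localization and delocalization for heavy tailed band matrices. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 50*(4), 1385–1403.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities: A nonasymptotic theory of independence*. Oxford University Press.

Candès, E. J., & Recht, B. (2009). Exact matrix completion via convex optimization. *Foundations of Computational Mathematics, 9*(6), 717–772.

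Elsener, A., & van de Geer, S. (2018). Robust low-rank matrix estimation. *The Annals of Statistics, 46*(6B), 3481–3509.

Feige, U., & Ofek, E. (2005). Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms, 27*(2), 251–275.

Garber, D. (2019). Linear convergence of Frank–Wolfe for rank-one matrix recovery without strong convexity. arXiv:1912.01467.

Halbey, J., Roux, C., & Pokutta, S. (2026). Curvature-dependent lower bounds for Frank–Wolfe. arXiv:2605.10595.

Hardt, M., & Wootters, M. (2014). Fast matrix completion without the condition number. arXiv:1407.4070.

Jaggi, M. (2013). Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *International Conference on Machine Learning* (pp. 427–435).

Jing, N., Fang, E. X., & Tang, C. Y. (2023). Robust matrix estimations meet Frank–Wolfe algorithm. *Machine Learning, 112*, 2723–2760.

Koltchinskii, V., Lounici, K., & Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *The Annals of Statistics, 39*(5), 2302–2329.

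Lan, G. (2013). The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.

Liu, D., & Weng, H. (2024). Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.

Meir, R., & Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research, 4*, 839–860.

Seginer, Y. (2000). The expected norm of random matrices. *Combinatorics, Probability and Computing, 9*(2), 149–166.

Shalev-Shwartz, S., Gonen, A., & Shamir, O. (2011). Large-scale convex minimization with a low-rank constraint. In *International Conference on Machine Learning*. arXiv:1106.1622.

Soshnikov, A. (2004). Poisson statistics for the largest eigenvalues of Wigner random matrices with heavy tails. *Electronic Communications in Probability, 9*, 82–91.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics, 12*(4), 389–434.

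Wang, B., & Fan, J. (2022). Robust matrix completion with heavy-tailed noise. arXiv:2206.04276.
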